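\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Layer}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}

\title{Outvoting Misplaced Points:\\ A Short Proof of the CoreSPECT Clustering Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CoreSPECT framework of Mukherjee, Bae and Zhang clusters the dense cores of a dataset and then passes the labels outward, one density layer at a time. Its main theorem says that, in a layered core-periphery model, a vanishing fraction of errors in the estimated layers leads to a vanishing misclassification rate.

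We give a short, self-contained proof. The idea is to let each point consult more neighbors than there are misplaced points in the whole dataset. Errors are then outvoted and never spread. The proof consists of two short lemmas, a Chernoff bound and an induction over the layers. It applies whenever the fraction $f$ of misplaced points is $o(1)$, and gives the rate $O(f+\log n/n)$ when the cores are identified exactly. An example shows that the number of neighbors we use has the right order.
\end{abstract}

\section{Introduction}

Many clustering algorithms first decide the labels of the densest points and then let the other points inherit them. Density peak clustering~\cite{RL} works in this way, and recovery guarantees are known for Quickshift++~\cite{JJK}, for diffusion-based labeling~\cite{MM}, and for one-pass assignment to fixed cores~\cite{ZTC}.

CoreSPECT~\cite{MBZ} is a layered method of this kind. Its authors introduce the layered core-periphery density model ${\sf LCPDM}$, in which the cores are far apart while the outer layers may come arbitrarily close. Their main result~\cite[Theorem~3]{MBZ} assumes that the density layers are known up to a small fraction $f=o(1)$ of their points. It asserts that a variant of K-Means on the cores, followed by expansion along a nearest neighbor graph with suitable parameters, has expected misclassification rate $o(1)$.

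The only earlier proof we know is the one in~\cite{MBZ}. It analyzes repeated K-Means++ initializations. It then uses a volume comparison theorem on manifolds and two propositions on sampling density to find a sample point in the next inner layer. Finally, it gives each point a single neighbor and bounds recursively how many new errors each old error can cause.

\subsection{Contributions}

\begin{enumerate}
\item {\bf A proof in which errors do not spread.} At most $fn$ points are placed in the wrong layer. If each point averages over $t$ neighbors, with $t$ a large multiple of $fn$, these points carry little weight wherever they lie. We therefore need no recursion on error counts and no upper bound on the number of points in a ball. The volume estimates are replaced by a compactness argument, and the restarts of K-Means++ by one deterministic choice of seeds.

\item {\bf Fewer hypotheses, and a rate.} We do not need a layer-preserving ranking, equal layer widths, reach conditions on the layers, or a bound on the number of layers in terms of the dimension. The earlier proof uses both an exact estimate of the cores and cores of comparable size. Either one suffices for us.

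\item {\bf The number of neighbors has the right order.} The theorem leaves $t$ free, and the proof in~\cite{MBZ} takes $t=1$. For a fixed geometry, we show that $t=\Omega(fn)$ can be necessary (Proposition~\ref{prop:lower}).
\end{enumerate}

The model, the algorithm and the statement are from~\cite{MBZ}, and our ingredients are familiar. Farthest-first seeding is due to Gonzalez~\cite{Gon}. Jia, Liu, Cao and Gong~\cite{JLCG} use the fact that a nearest neighbor vote withstands a bounded number of corrupted points to certify classifiers against poisoning. Arguing from the positive mass of balls goes back to Cover and Hart~\cite{CH}. We use no lemma of~\cite{MBZ}.

\section{Model formulation and the CoreSPECT framework}
\label{sec:model}

We use the detailed model of~\cite[Appendix~C]{MBZ} and list only the assumptions we need. The geometry is fixed and the number $n$ of points tends to infinity. Appendix~\ref{app:readings} treats a regime in which the geometry changes with $n$. We write $\dist$ for Euclidean distance.

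\paragraph{Concentric layers.}
Let $\M\subset\mathbb R^d$ be a smooth $m$-dimensional submanifold without boundary, closed as a set, with reach $\tau\in(0,\infty]$ and geodesic distance $d_\M$. For $i\in\{0,1\}$, the \emph{core} $\X_{i,0}$ is a bounded $m$-dimensional submanifold of $\M$, possibly with boundary. It is enlarged by
\[
\X_{i,j}=\{x\in\M:\ d_\M(x,\X_{i,j-1})<h_{i,j}(x)\},\qquad 1\le j<\ell,
\]
where the widths $h_{i,j}$ are continuous, positive, and at most some $\Delta<\tau$. The two \emph{clusters} $\X_i=\X_{i,\ell-1}$ are disjoint. The \emph{layers} $\Layer_{i,0}=\X_{i,0}$ and $\Layer_{i,j}=\X_{i,j}\setminus\X_{i,j-1}$ have finite positive $m$-dimensional volume.

Thus, for $j\ge1$, the set $\X_{i,j}$ is open in $\M$, contains the closure of $\X_{i,j-1}$, and lies within distance $\Delta$ of $\X_{i,j-1}$. Also, an open ball that meets any $\X_{i,j}$, $j\ge 0$, meets it in positive volume.

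\paragraph{The model ${\sf LCPDM}(2,\ell)$.}
\begin{enumerate}
\item \emph{Density decreases outward.} We draw a set $\hL_{i,j}$ of $n_{i,j}\ge1$ uniform points from each $\Layer_{i,j}$, all independently. The density $\lambda_{i,j}=n_{i,j}/\Vol(\Layer_{i,j})$ is nonincreasing in $j$. We write $\hL_j=\hL_{0,j}\cup\hL_{1,j}$, and $X$ for the set of all $n$ points.

\item \emph{Separation.} The cores are at distance $\alpha>0$ from each other, and each has diameter at most $\mu\alpha$, where $\mu<1/2$.

\item \emph{Alignment.} There is $\delta<1$ such that $\dist(x,\Layer_{i,j-1})\le\delta\cdot\dist(x,\Layer_{1-i,j-1})$ for all $x\in\Layer_{i,j}$ with $j\ge1$.
\end{enumerate}

\subsection{The four steps}

\subsubsection{Step 1: Estimating the layers}

As in~\cite[Theorem~3]{MBZ}, the outcome of this step is given to us. It is a partition $S_0,\dots,S_{\ell-1}$ of $X$, which may depend on $X$ in any way, such that
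\begin{equation}\label{eq:estimate}
|S_j\cap\hL_j|\ge(1-f)|\hL_j|\qquad\text{for } 0\le j<\ell .
\end{equation}
Let $B=\bigcup_j(\hL_j\setminus S_j)$ be the set of \emph{misplaced} points. Then $|B|\le fn$.

\subsubsection{Step 2: Clustering the core}

We run K-Means with two centers on a set $Y\subseteq S_0$. The first seed is any point of $Y$, and the second is a point of $Y$ farthest from it. Any number of Lloyd iterations may follow. If the centers are $c_0,c_1$, every $x\in S_0$ receives the membership vector
\[
\hat C(x)=(\|x-c_0\|,\ \|x-c_1\|).
\]

\begin{lemma}[Margin on the cores]\label{lem:core}
Suppose that $Y\subseteq\hL_0$ and $Y$ meets both cores. Then, up to swapping the centers, $\|c_0-c_1\|\le2\alpha$ and
\[
\|x-c_{1-i}\|-\|x-c_i\|\ge(1-2\mu)\alpha\qquad\text{for all }x\in\Layer_{i,0}.
\]
\end{lemma}

\subsubsection{Step 3: Creating the CDNN graph}

The core directed nearest neighbor (CDNN) graph joins each $x\in S_j$, $j\ge1$, to its $t$ nearest points in $S_0\cup\dots\cup S_{j-1}$, with ties broken arbitrarily. Since the cores are the densest layers, $|S_0|=\Omega(n)$, so these neighbors exist for large $n$ whenever $t=o(n)$.

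To locate them, we define for $x\in\Layer_{i,j}$, $j\ge1$, the \emph{safe ball}
\[
U(x)=\{z\in\mathbb R^d:\ \|z-x\|<\dist(x,\X_{1-i,j-1})\}.
\]
It avoids layers $0,\dots,j-1$ of the other cluster.

\begin{lemma}[Safe balls are not small]\label{lem:ball}
There is $v>0$, depending only on the geometry, such that $\Vol(U(x)\cap\X_{i,j-1})\ge v$ for all $i$, all $j\ge1$ and all $x\in\Layer_{i,j}$.
\end{lemma}

\subsubsection{Step 4: Expanding the clustering}

For $j=1,2,\dots$ and $x\in S_j$, we set
\[
\hat C(x)=\sum_y W(x,y)\,\hat C(y),
\]
where $y$ runs over the $t$ neighbors of $x$. Each point is labeled by the index of the smaller coordinate of its vector.

The weights are nonnegative and sum to $1$ for each $x$. We choose them to be at most $A/t$ for a constant $A\ge1$. Uniform weights qualify, and so does the normalized linear kernel of~\cite{MBZ}. The UMAP kernel used there qualifies if its prescribed row sum before normalization is set to $t/2$.

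\subsection{Combining the steps}

Misclassification is counted up to swapping the two labels.

\begin{theorem}[Clustering in the ${\sf LCPDM}$ model]\label{thm:main}
Let $X$ be drawn from ${\sf LCPDM}(2,\ell)$, and let the estimated layers satisfy~\eqref{eq:estimate} with $f=o(1)$. Choose any integer $t=o(n)$ with
\[
t>\frac{3A\ell}{1-2\mu}\,fn .
\]
\begin{enumerate}[label=(\alph*)]
\item If $S_0=\hL_0$, take $Y=S_0$. The expected misclassification rate is $O((t+\log n)/n)$.
\item If instead $f>0$ and both cores contain $\Omega(n)$ points, let $Y$ consist of $\lceil f^{-1/2}\rceil$ independent uniform draws from $S_0$. The expected misclassification rate is $O((t+\log n)/n+\sqrt f)$.
\end{enumerate}
In both cases the rate is $o(1)$. With the smallest admissible $t$, the rate in (a) is $O(f+\log n/n)$.
\end{theorem}

Part (a) contains Theorem~3 of~\cite{MBZ}, with the convention $S_0=\hL_0$ adopted in its proof. Some condition on $S_0$ is unavoidable, since all points receive the same label if $S_0$ is a single point. Part (b) shows that $S_0$ only needs to be as accurate as the other layers. Its condition on the core sizes follows from the balance assumption of~\cite[Proposition~1]{MBZ}, on which the earlier proof relies.

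The two lemmas and the theorem are proved in Appendix~\ref{app:proofs}. The next statement, proved in Appendix~\ref{app:lower}, explains our choice of $t$ and is not used in those proofs.

\begin{Prop}[Few neighbors do not suffice]\label{prop:lower}
There is an instance of ${\sf LCPDM}(2,3)$ with $|\hL_2|=\Theta(n)$ and the following property. Let $f=o(1)$ be such that $f|\hL_1|$ and $f|\hL_2|$ are positive integers. Then some layer-preserving estimate, with $S_0=\hL_0$ and equality in~\eqref{eq:estimate} for $j=1,2$, gives expected misclassification rate $\Omega(1)$ for every $t\le f|\hL_2|$ and all weights, even if the cores are clustered correctly.
\end{Prop}

Here \emph{layer-preserving} means that the partition comes from a ranking which, within each cluster, puts inner layers before outer ones.

\section{Conclusion}

The guarantee for CoreSPECT rests on three facts. K-Means separates the cores with a margin. The safe ball of a point contains many inner points of its own cluster. Misplaced points, being few, can remove only a small part of the margin at each layer. Appendix~\ref{app:limits} discusses what this leaves open.

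\begin{thebibliography}{10}

\bibitem{CH} T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory} 13 (1967), 21--27.

\bibitem{Fed} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38 (1985), 293--306.

\bibitem{JLCG} J.~Jia, Y.~Liu, X.~Cao and N.~Z. Gong. Certified robustness of nearest neighbors against data poisoning and backdoor attacks. arXiv:2012.03765.

\bibitem{JJK} H.~Jiang, J.~Jang and S.~Kpotufe. Quickshift++: Provably good initializations for sample-based mean shift. arXiv:1805.07909.

\bibitem{MM} M.~Maggioni and J.~M. Murphy. Learning by unsupervised nonlinear diffusion. arXiv:1810.06702.

\bibitem{MBZ} C.~S. Mukherjee, J.~Bae and J.~Zhang. CoreSPECT: Enhancing clustering algorithms via an interplay of density and geometry. arXiv:2507.08243; also AISTATS 2026, PMLR 300, 4852--4860. Our comments and numbering refer to the arXiv version.

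\bibitem{RL} A.~Rodriguez and A.~Laio. Clustering by fast search and find of density peaks. \emph{Science} 344 (2014), 1492--1496.

\bibitem{ZTC} K.~Zhang, K.~M. Ting and S.~Chawla. Why does greedy search produce optimal clustering outcomes? A fixed-core assignment theory. arXiv:2607.24237.

\end{thebibliography}

\appendix

\section{Complete Proofs}
\label{app:proofs}

We use two standard inequalities. The Chernoff bound says that a sum $Z$ of independent Bernoulli variables satisfies $\Pr(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. Federer's inequality~\cite[Theorem~4.18]{Fed} says that if $\M$ has reach $\tau$ and tangent spaces $T_y\M$, then
\begin{equation}\label{eq:federer}
\dist(x-y,\,T_y\M)\le\frac{\|x-y\|^2}{2\tau}\qquad\text{for all }x,y\in\M.
\end{equation}

\subsection{Clustering the cores}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Suppose each $c_i$ lies in the convex hull of core $i$. Then $c_i$ is within $\mu\alpha$ of every point of that core, and hence at least $(1-\mu)\alpha$ from every point of the other core. This gives the margin, and also $\|c_0-c_1\|\le\alpha+2\mu\alpha\le2\alpha$.

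The seeds satisfy the supposition, because the point of $Y$ farthest from the first seed is in the other core. A Lloyd iteration preserves it: by the margin, it splits $Y$ into the two cores and moves the centers to the two means.
\end{proof}

\subsection{The volume of a safe ball}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Fix $i$ and $j\ge1$, and define $U(x)$ by the same formula for all $x$ in the compact set $\overline{\Layer_{i,j}}$. Alignment holds on this set by continuity. We first show that $U(x)$ meets $\X_{i,j-1}$.

Let $y$ be a point of $\overline{\X_{1-i,j-1}}$ nearest to $x$, so that $U(x)$ has radius $\|x-y\|$. The set $\X_{1-i,j}$ is open in $\M$ and disjoint from $\Layer_{i,j}$. It therefore excludes $x$, while it contains $y$, so $y\ne x$. There are two cases.
\begin{itemize}
\item If $y\in\overline{\Layer_{1-i,j-1}}$, alignment gives $\dist(x,\X_{i,j-1})\le\delta\|x-y\|<\|x-y\|$.
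\item Otherwise $j\ge2$ and $y\in\overline{\X_{1-i,j-2}}\subseteq\X_{1-i,j-1}$. The last set is open in $\M$, so $y$ is a local minimizer on $\M$ of the distance to $x$. Hence $x-y\perp T_y\M$, and~\eqref{eq:federer} gives $\|x-y\|\ge2\tau>\Delta\ge\dist(x,\X_{i,j-1})$.
\end{itemize}

Thus $\varphi(x)=\Vol(U(x)\cap\X_{i,j-1})$ is positive on $\overline{\Layer_{i,j}}$. If $x_k\to x$, every point of $U(x)$ lies in $U(x_k)$ for large $k$, so $\varphi$ is lower semicontinuous by Fatou's lemma. It therefore has a positive minimum. Let $v$ be the smallest of these minima over $i$ and $j$.
\end{proof}

\subsection{Correctness of the expansion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=Afn/t$. By the choice of $t$, we have $3\ell\theta<1-2\mu$ and $|B|<t$. The misplaced neighbors of any point have total weight at most $\theta$.

\medskip\noindent{\bf The centers.}
In case (a), Lemma~\ref{lem:core} applies. In case (b), each draw lies outside $\hL_0$ with probability $O(f)$, and in either given core with probability $\Omega(1)$. So the lemma applies except with probability $O(\sqrt f)$. Assume from now on that it applies.

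\medskip\noindent{\bf The sample.}
Let $K=4t+16\ln n$, and call a layer \emph{rich} if $\lambda_{i,j}v\ge K$. Every layer inside a rich layer is rich. The layers that are not rich contain at most $K\Vol(\X_0\cup\X_1)/v=O(K)$ sample points in total.

Condition on the position of one sample point $x$ from a rich layer $\Layer_{i,j}$, $j\ge1$. The number of sample points in $U(x)\cap\X_{i,j-1}$ is a sum of independent Bernoulli variables. By Lemma~\ref{lem:ball} and the monotonicity of the densities, its mean is at least $\lambda_{i,j}v\ge K$. It is therefore less than $2t$ with probability at most $e^{-K/8}\le n^{-2}$. With probability at least $1-1/n$, all these counts are at least $2t$. Assume this event, which does not involve the estimate $S$.

\medskip\noindent{\bf The induction.}
Fix $i$ and let $g(x)=\hat C(x)_{1-i}-\hat C(x)_i$, so that $x$ gets label $i$ if $g(x)>0$. On $S_0$ we have $|g|\le\|c_0-c_1\|\le2\alpha$, and averaging extends this bound to all of $X$. We claim that, for every rich layer $\Layer_{i,j}$,
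\begin{equation}\label{eq:claim}
g(x)\ \ge\ a_j:=(1-2\mu-3j\theta)\,\alpha\qquad\text{for all }x\in\hL_{i,j}\setminus B .
\end{equation}
For $j=0$ this is Lemma~\ref{lem:core}. Let $j\ge1$ and $x\in\hL_{i,j}\setminus B$, so that $x\in S_j$. At least $t$ of the sample points in $U(x)\cap\X_{i,j-1}$ are not misplaced, and so belong to $S_0\cup\dots\cup S_{j-1}$. Hence all $t$ neighbors of $x$ lie in $U(x)$.

A neighbor $y\notin B$ has true layer index below $j$. Since it lies in $U(x)$, it belongs to cluster $i$, and $g(y)\ge a_{j-1}$ by induction. A neighbor $y\in B$ has $g(y)\ge-2\alpha\ge a_{j-1}-3\alpha$. Averaging gives
\[
g(x)\ge a_{j-1}-3\alpha\theta=a_j,
\]
which proves~\eqref{eq:claim}.

Every $a_j$ is positive. So a misclassified point is either misplaced or in a layer that is not rich, and there are at most $fn+O(K)=O(t+\log n)$ such points. Dividing by $n$ and adding the failure probabilities proves the theorem.
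\end{proof}

\section{Parameters and Assumptions}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Few neighbors do not suffice}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\M=\mathbb R^3$ and let $e$ be a unit vector. For $j=0,1,2$, let $\X_{0,j}$ and $\X_{1,j}$ be the open balls of radius $1+3j$ around $0$ and $15e$. Separation holds with $\alpha=13$ and $\mu=2/13$, and alignment with $\delta=3/4$. Give the two clusters equal densities that drop by a fixed factor from layer to layer, up to rounding. Every layer then has $\Theta(n)$ points.

Start from the true layers. Move into $S_1$ the set $P$ of the $f|\hL_2|$ points of $\hL_{1,2}$ nearest to $8e$, and move into $S_2$ any $f|\hL_1|$ points of $\hL_{0,1}$. This estimate has the stated form.

With probability $1-o(1)$, the set $P$ lies within $1/4$ of $8e$, and both $\hL_{1,0}$ near $14e$ and $\hL_{0,2}$ near $7e$ have $\Theta(n)$ points within distance $1/4$ of those locations. Each point of $P$ then has $\Theta(n)$ points of core $1$ within distance $6.5$, and is at distance at least $7$ from core $0$. All its $t=o(n)$ neighbors are in core $1$, so it gets label $1$.

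A point of $\hL_{0,2}$ within $1/4$ of $7e$ is within $1.5$ of every point of $P$, and more than $2$ away from $\X_{0,1}\cup\X_{1,1}$. Since $t\le|P|$, all its neighbors lie in $P$, and it too gets label $1$. This gives $\Theta(n)$ errors, and swapping the labels would misclassify the cores.
\end{proof}

\subsection{A geometry that changes with $n$}
\label{app:readings}

The recursion in~\cite{MBZ} treats the number of sample points in a ball of radius $1.1\Delta$ as a constant. For a fixed geometry this number is of order $n$, which is why Proposition~\ref{prop:lower} can defeat $t=1$. One could instead let the geometry change with $n$, keeping $d,\ell,\mu$ fixed, so that the number stays bounded. In that regime the theorem is immediate.

Indeed, suppose only that balls of radius $\Delta$ contain $o(n)$ sample points in expectation, uniformly. Each cluster has diameter at most $\mu\alpha+2\ell\Delta$, so it is covered by $O((1+\alpha/\Delta)^d)$ such balls. This forces $\alpha/\Delta\to\infty$. For large $n$, both diameters are then smaller than $\alpha-2\ell\Delta$, which is a lower bound on the distance between the clusters. With $S_0=\hL_0$ and $t=1$, Lemma~\ref{lem:core} labels the cores correctly, and the neighbor of every other point lies in its own cluster. No point is misclassified.

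\subsection{Comparison of the assumptions}

Our condition $\Delta<\tau$ is part of Assumption~2 of~\cite{MBZ}, which the earlier proof uses and which also makes all widths equal to $\Delta$. Disjointness of the clusters is implicit in~\cite{MBZ}. With equal widths it follows from alignment, as we now check.

In this case $\X_{i,j}=\{x\in\M: d_\M(x,\X_{i,0})<j\Delta\}$ for $j\ge1$. If the clusters met, a shortest path in $\M$ between the closures of the cores would have length $D<2(\ell-1)\Delta$. Its midpoint $z$ would lie in $\Layer_{0,j}\cap\Layer_{1,j}$ for some $j\ge1$. Alignment in both directions gives $\dist(z,\Layer_{0,j-1})=0$, so $D/2=(j-1)\Delta$ and $j\ge2$. A point of the path slightly closer to core $1$ then lies in $\Layer_{0,j}\cap\Layer_{1,j-1}$ at positive distance from $\Layer_{0,j-1}$. This contradicts alignment.

\section{Limitations and Future Directions}
\label{app:limits}

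\begin{enumerate}
\item The constant $v$ comes from compactness and is not explicit. Quantitative regularity of the layers would be needed to bound it.

\item Choosing $t$ requires an upper bound on $f$, and the expansion takes $O(nt)$ time once the graph is built. The experiments of~\cite{MBZ} use a small constant $t$. By Proposition~\ref{prop:lower}, a guarantee for that choice needs further assumptions, for example on where the misplaced points lie.

\item Like the theorem it reproves, Theorem~\ref{thm:main} takes the estimated layers as given. We do not address when the FlowRank ranking of~\cite{MBZ} achieves~\eqref{eq:estimate}.
\end{enumerate}

\end{document}
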